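\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\title{Computing the Nucleon of Matching Games,\\ One Permutation at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nucleon of a cooperative game consists of the allocations whose sorted
payoff-to-value ratios are lexicographically largest. Aziz and Cs\'aji
recently proved that, for matching games with nonnegative rational weights,
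a combinatorial algorithm finds a nucleon allocation and a compact
description of the whole nucleon in polynomial time. We give a simpler,
self-contained proof. In each round, an optimal assignment reveals the
nucleon payoff of at least one more player or pair. The argument needs only
Egerv\'ary's theorem and a comparison of two allocations, and the only
subroutine is maximum-weight matching. A short additional argument shows
that the algorithm is strongly polynomial, which answers a question of Aziz
and Cs\'aji.
\end{abstract}

\section{Introduction}\label{sec:intro}

When participants in a market create value in pairs, any group of them can
secure the weight of its best matching without outside help. The resulting
matching game may have no allocation that meets all these claims. The
nucleon of Faigle, Kern, Fekete and Hochst\"attler~\cite{FKFH98} responds by
looking at the share of its claim that each group is paid. It favours the
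worst-treated group first, then the second worst, and so on.

Exponentially many groups enter this comparison. Faigle et al.\ showed that
it can nevertheless be carried out in polynomial time by linear programming.
Whether graph algorithms suffice was Open Problem~5 in the survey of Benedek
et al.~\cite{BBJ23}. Aziz and Cs\'aji~\cite[Theorem~1]{AC26} settled it with
an algorithm built from maximum-weight matching, shortest paths and
minimum-cost flow, and they asked for a strongly polynomial one.

Their proof has four components. It expresses the nucleon as the last of a
chain of polytopes. It imports a compact description of these polytopes
from~\cite{FKFH98}. It tests feasibility by solving two flow problems on a
signed network and interpolating between the solutions. Finally, it uses
determinant bounds, binary search and continued fractions to find each
optimal ratio, and again to find all players and pairs whose payoff has
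become constant.

\paragraph{Our contributions}
Both results hold for all matching games with nonnegative rational weights.
\begin{enumerate}
\item \emph{A simpler proof.} We reprove the theorem of Aziz and Cs\'aji in
 full, with maximum-weight matching as the only subroutine
 (Theorem~\ref{thm:main}).
\item \emph{A strongly polynomial bound.} The same algorithm is strongly
 polynomial (Theorem~\ref{thm:strong}). We do not optimize the exponent.
\end{enumerate}

The simplification comes from giving up the search for \emph{all} constant
payoffs. In each round we record only the payoffs of the sets
$\{i,\pi(i)\}$ for one permutation $\pi$ of the players. These sets cover
the players evenly, so efficiency turns lower bounds on their payoffs into
equalities. Our systems therefore consist of lower bounds and a prescribed
total, and their feasibility is one assignment problem. We show directly
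that whenever such a system is feasible, every nucleon allocation solves it.
This one lemma replaces both the chain of polytopes and the imported
description. Newton's method then finds the exact ratio together with the
next permutation, so no rounding is needed.

Section~\ref{sec:related} credits the ideas that we borrow, and
Section~\ref{sec:model} fixes notation. Section~\ref{sec:algorithm} contains
the whole proof of Theorem~\ref{thm:main}, and Section~\ref{sec:strong}
proves Theorem~\ref{thm:strong}.

\section{Related work}\label{sec:related}

\paragraph{Matching games}
It is classical that a fractional vertex cover problem can be solved as an
assignment problem on two copies of the vertex set. Bir\'o, Kern and
Paulusma~\cite{BKP12} use this for the core of a matching game, and
Vazirani~\cite{Vaz22} uses it for the approximate core.
Lemma~\ref{lem:assignment} is this standard reduction, with loops for the
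single players.

\paragraph{The nucleon}
The closest works are \cite{FKFH98} and \cite{AC26}. The idea of bounding
the payoff of a player or pair through a best matching of already fixed
pairs is due to Faigle et al. We use the bound in the form given by Aziz and
Cs\'aji, and the second step of Lemma~\ref{lem:compare} is the decomposition
argument from their Proposition~1. No result of either paper is assumed
here. Aziz and Cs\'aji also have separate results on $b$-matching games and
partitioned matching games, which we do not revisit.

\paragraph{The nucleolus}
Successive linear programs are the usual route to the nucleolus, the
additive analogue of the nucleon~\cite{MPS79}. Our permutations give
balanced families of coalitions, whose role in lexicographic optimality goes
back to Kohlberg~\cite{Koh71}. Fixing only some of the tight coalitions in
each round is also a known device; see Pashkovich~\cite{Pas18}. His scheme
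sets aside all coalitions in the linear span of the fixed ones, whereas we
never compute a span.

\paragraph{Newton's method}
Our root finding is the method of Dinkelbach~\cite{Din67}, and its analysis,
including inequality~\eqref{eq:radzik}, follows Radzik~\cite{Rad92,Rad98}.
Section~\ref{sec:strong} adapts Radzik's strongly polynomial bound. In place
of the lemma on geometrically decreasing sums that he credits to Goemans, we
use the familiar count of distinct subset sums. Dadush et al.~\cite{DKNV}
give a faster variant of the method.

\section{Preliminaries}\label{sec:model}

\subsection{Matching games and the nucleon}

Let $G$ be a graph on a set $N$ of $n$ \textbf{players}, with nonnegative
rational edge weights $w$. In the \textbf{matching game}, the value $v(S)$
of a \textbf{coalition} $S\subseteq N$ is the largest weight of a matching
in $G[S]$. Edges of weight zero do not affect $v$, so we take $G$ to be
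complete and identify edges with pairs of players. An edge $e$ is
\textbf{positive} if $w(e)>0$. Let $\cA$ be the family of all singletons and
pairs, and give singletons weight zero.

Put $W=v(N)$, and write $x(S)=\sum_{i\in S}x_i$ for $x\in\R^N$. For a
matching $M$ and a function $f$ on its edges, write $f(M)=\sum_{e\in M}f(e)$
and let $V(M)$ be the set of matched players. The set of
\textbf{imputations} is $I=\{x\in\R^N_{\geq0}:x(N)=W\}$.

\begin{definition}[Nucleon \cite{FKFH98}]
For $x\in I$, let $\theta_1(x)\leq\theta_2(x)\leq\cdots$ be the ratios
$x(S)/v(S)$ of the coalitions $S\neq N$ with $v(S)>0$, listed with
multiplicity. The \textbf{nucleon} is the set of lexicographic maximizers of
the vector $\theta(x)$ over $I$.
\end{definition}

The nucleon is nonempty, since it is obtained by maximizing the continuous
functions $\theta_1,\theta_2,\ldots$ in turn, starting from the compact set
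$I$. By a \textbf{compact description} of it we mean a linear system of
polynomial encoding length.

\subsection{Two classical facts}

We rely on two results from matching theory; see
\cite[Chapters~17 and~26]{Sch03}. First, a maximum-weight matching of a
graph can be found combinatorially in strongly polynomial time, by Edmonds'
algorithm~\cite{Edm65}. Second, Egerv\'ary's theorem~\cite{Ege31} states
that for every nonnegative real matrix $(B_{ij})_{i,j\in N}$ there are
$p,p'\in\R^N$ with
\begin{equation}\label{eq:egervary}
 p_i+p'_j\geq B_{ij}\quad(i,j\in N),\qquad
 p(N)+p'(N)=\max_\pi\sum_{i\in N}B_{i\pi(i)},
\end{equation}
where $\pi$ ranges over the permutations of $N$. A maximizing permutation is
found by computing a maximum-weight matching in $K_{n,n}$ and extending it
to a perfect matching.

\section{A combinatorial algorithm for matching games}\label{sec:algorithm}

We learn the nucleon through the payoffs of players and pairs. The task in
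each round is to deduce one more such payoff from those already known.

\begin{theorem}\label{thm:main}
Given a matching game with nonnegative rational edge weights, one can
compute a nucleon allocation and a compact description of the whole nucleon
in polynomial time, using only maximum-weight matching and exact rational
arithmetic. If at least two edges are positive, the nucleon is a single
point.
\end{theorem}

Section~\ref{sec:cover} relates lower bounds on payoffs to permutations.
Section~\ref{sec:compare} gives lower bounds that the nucleon obeys, and
Section~\ref{sec:newton} finds a level at which a new one is tight.
Section~\ref{sec:proof} puts these steps in a loop.

\subsection{Lower bounds with a prescribed total}\label{sec:cover}

A vector $x\in\R^N$ \textbf{covers} a function $b:\cA\to\R_{\geq0}$ if
$x(A)\geq b(A)$ for all $A\in\cA$. For a permutation $\pi$ of $N$, define
\[
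 A^\pi_i=\{i,\pi(i)\},\qquad
 \supp\pi=\{A^\pi_i:i\in N\},\qquad
 b[\pi]=\sum_{i\in N}\frac{b(A^\pi_i)}{|A^\pi_i|}.
\]
We call $\supp\pi\subseteq\cA$ the \textbf{support} of $\pi$; fixed points
contribute singletons to it. An imputation $x$, viewed as the function
$A\mapsto x(A)$, satisfies
\begin{equation}\label{eq:balanced}
 x[\pi]=\sum_{i\in N}\frac{x_i+x_{\pi(i)}}{2}=W
 \qquad\text{for every }\pi.
\end{equation}

\begin{lemma}\label{lem:assignment}
Let $b:\cA\to\R_{\geq0}$.
\begin{enumerate}
\item[(a)] Some imputation covers $b$ if and only if $\max_\pi b[\pi]\leq W$.
\item[(b)] If an imputation $x$ covers $b$ and $b[\pi]=W$, then $x(A)=b(A)$
 for all $A\in\supp\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $x\in I$ covers $b$, then $b[\pi]\leq x[\pi]=W$ holds term by term. This
gives (b) and necessity in (a). For sufficiency, apply \eqref{eq:egervary}
with $B_{ii}=b(\{i\})$ and $B_{ij}=b(\{i,j\})/2$ for $i\neq j$, and put
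$y=p+p'$. Then $y_i\geq b(\{i\})\geq0$, and
$y_i+y_j\geq B_{ij}+B_{ji}=b(\{i,j\})$ for $i\neq j$. Also
$y(N)=\max_\pi b[\pi]\leq W$. Adding $W-y(N)$ to one coordinate gives the
required imputation.
\end{proof}

\subsection{Bounds that the nucleon obeys}\label{sec:compare}

\begin{definition}[Record]
A \textbf{record} $(F,c)$ consists of a family $F\subseteq\cA$ and a
function $c:F\to\R$ such that
\begin{enumerate}
\item[(i)] $F$ is a union, possibly empty, of supports of permutations, and
\item[(ii)] $x(A)=c(A)$ for every nucleon allocation $x$ and every $A\in F$.
\end{enumerate}
\end{definition}

Since the nucleon is nonempty, $0\leq c\leq W$. A set may lie outside $F$
even though the recorded values determine its payoff.

Given a record and a level $\alpha\geq0$, put $b_\alpha(A)=c(A)$ for
$A\in F$. For $A\in\cA\setminus F$, put
\begin{equation}\label{eq:bound}
 b_\alpha(A)=\max_M\ \bigl\{\alpha\bigl(w(A)+w(M)\bigr)-c(M)\bigr\},
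\end{equation}
where $M$ ranges over the matchings that consist of pairs in $F$ disjoint
from $A$. This is a maximum-weight matching problem with edge weights
$\alpha w(e)-c(e)$. Taking $M=\emptyset$ shows that
$b_\alpha(A)\geq\alpha w(A)\geq0$ for $A\notin F$.

\begin{lemma}\label{lem:compare}
Let $(F,c)$ be a record and let $\alpha\geq0$. If some imputation covers
$b_\alpha$, then every nucleon allocation covers $b_\alpha$.
\end{lemma}

\begin{proof}
Let $y\in I$ cover $b_\alpha$, and let $x$ be a nucleon allocation. Call a
coalition $S$ \emph{disputed} if $x(S)\neq y(S)$.

\step{No member of $F$ is disputed.}
Let $A\in F$, and choose $\pi$ with $A\in\supp\pi\subseteq F$. Then
$b_\alpha[\pi]=x[\pi]=W$, so Lemma~\ref{lem:assignment}(b) gives
$y(A)=c(A)=x(A)$.

\step{Every disputed $S$ has $y(S)\geq\alpha v(S)$.}
Partition $S$ into the pairs of a maximum-weight matching of $G[S]$ and the
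remaining singletons. Some part $A$ is disputed, so $A\notin F$. Let $M$
consist of the pairs of the partition that lie in $F$. By the first step and
\eqref{eq:bound},
\[
 y(A\cup V(M))=y(A)+c(M)\geq\alpha\bigl(w(A)+w(M)\bigr).
\]
Any other part $A'$ is a singleton or a pair outside $F$, and in both cases
$y(A')\geq\alpha w(A')$. Adding these inequalities proves the claim.

\step{Every disputed $S$ has $x(S)\geq\alpha v(S)$.}
Suppose that exactly $m$ entries of $\theta(y)$ are below $\alpha$. By the
second step, the corresponding coalitions are not disputed. Their ratios
thus also occur in $\theta(x)$, and $\theta_j(x)\leq\theta_j(y)$ for all
$j\leq m$. A disputed $S$ with $x(S)<\alpha v(S)$ would have $S\neq N$ and
$v(S)>0$, so it would contribute a further entry below $\alpha$ to
$\theta(x)$. Then $\theta_{m+1}(x)<\alpha\leq\theta_{m+1}(y)$, and
$\theta(y)$ would be lexicographically larger than $\theta(x)$, a
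contradiction.

\step{The allocation $x$ covers $b_\alpha$.}
If $A\in\cA$ is not disputed, then $x(A)=y(A)\geq b_\alpha(A)$. If it is
disputed, then $A\notin F$. Let $M$ attain the maximum in \eqref{eq:bound}.
No pair of $M$ is disputed, so $S=A\cup V(M)$ is disputed. Hence
\[
 x(A)+c(M)=x(S)\geq\alpha v(S)\geq\alpha\bigl(w(A)+w(M)\bigr),
\]
which says that $x(A)\geq b_\alpha(A)$.
\end{proof}

\subsection{Finding a new tight permutation}\label{sec:newton}

In this subsection the weights are integers and at least two edges are
positive, so that $n\geq3$ and $W\geq1$. Put $\Omega=2nW$.

\begin{lemma}\label{lem:newton}
Let $(F,c)$ be a record with at least two singletons outside $F$, and let
$q$ be a positive integer such that $qc$ is integral. With
$O(n^2\log(q\Omega))$ maximum-weight matching computations, on numbers of
encoding length $O(\log(q\Omega))$, one can find a level $\alpha\geq0$ and a
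permutation $\pi$ such that
\begin{enumerate}
\item[(a)] $b_\alpha[\pi]=\max_\sigma b_\alpha[\sigma]=W$;
\item[(b)] $\supp\pi\not\subseteq F$;
\item[(c)] $qs\alpha$ is an integer for some integer $s$ with
 $1\leq s\leq\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
We apply Newton's method to
$h(\alpha)=2\bigl(\max_\sigma b_\alpha[\sigma]-W\bigr)$.

\step{The function $h$ is a maximum of lines.}
Fix a permutation $\sigma$, and for each $A\notin F$ fix a matching $M$ in
\eqref{eq:bound} instead of maximizing over it. Then the expression
$\sum_i(2/|A^\sigma_i|)\,b_\alpha(A^\sigma_i)-2W$ becomes a \emph{line}
$s\alpha-t$, and $h$ is the maximum of these lines. Each factor
$2/|A^\sigma_i|$ is $1$ or $2$, and $w(A)+w(M)\leq W$. Hence $s$ and $qt$
are integers and $0\leq s\leq\Omega$. If $\supp\sigma\subseteq F$, then
$s=0$. For a given $\alpha$, we find $h(\alpha)$ and a line attaining it by
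one matching computation for each $A\notin F$ and one more for $\sigma$.

\step{Signs at the two ends.}
The function $b_0$ vanishes outside $F$, so nucleon allocations cover it.
By Lemma~\ref{lem:assignment}(a), $h(0)\leq0$; that is, every line has
$t\geq0$. Next, let $\{i\},\{j\}\notin F$ be distinct. Some positive edge
$e$ differs from $\{i,j\}$, say $i\notin e$. If $e\notin F$, then
$b_\Omega(e)\geq\Omega>W$. If $e\in F$, then
$b_\Omega(\{i\})\geq\Omega-W>W$. In either case no imputation covers
$b_\Omega$, so $h(\Omega)>0$.

\step{The iteration.}
Start at $\alpha_0=\Omega$ and write $h_k=h(\alpha_k)$. While $h_k>0$, take
a line with $s_k\alpha_k-t_k=h_k$. As $t_k\geq0$, its slope $s_k$ is
positive. Move to its root
\[
 \alpha_{k+1}=t_k/s_k=\alpha_k-h_k/s_k\in[0,\alpha_k),
\]
and note that $h_{k+1}\geq0$. When $h_{k+1}=0$, return $\alpha=\alpha_{k+1}$
and the permutation $\pi$ of line $k$. Then
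\[
 0=s_k\alpha-t_k\leq2\bigl(b_\alpha[\pi]-W\bigr)\leq h(\alpha)=0,
\]
which gives (a). Part (b) follows from $s_k>0$, and (c) holds with $s=s_k$.
Every iterate lies in $[0,\Omega]$ and has denominator at most $q\Omega$,
which bounds the encoding lengths.

\step{The number of steps.}
Suppose that $h_{k+1}>0$. Line $k+1$ has value at most $h_k$ at $\alpha_k$,
so $h_{k+1}+s_{k+1}h_k/s_k\leq h_k$. Thus
\begin{equation}\label{eq:radzik}
 \frac{h_{k+1}}{h_k}+\frac{s_{k+1}}{s_k}\leq1,
 \qquad\text{and hence}\qquad
 s_{k+1}h_{k+1}\leq\frac{s_kh_k}{4}
\end{equation}
by the inequality of arithmetic and geometric means. Initially
$s_0h_0\leq\Omega^3$. On the other hand,
\begin{equation}\label{eq:cross}
 s_kh_{k+1}=s_{k+1}t_k-s_kt_{k+1}
\end{equation}
is a positive integer multiple of $1/q$, so
$s_{k+1}h_{k+1}\geq h_{k+1}\geq1/(q\Omega)$. Therefore
$4^{k+1}\leq q\Omega^4$, and the iteration ends after $O(\log(q\Omega))$
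steps.
\end{proof}

\subsection{The algorithm}\label{sec:proof}

Algorithm~\ref{alg:nucleon} adds tight permutations to the record until at
most one individual payoff is missing.

\begin{algorithm}[ht]
\caption{Nucleon for integer weights with at least two positive edges}
\label{alg:nucleon}
\begin{algorithmic}[1]
\State $W\gets v(N)$;\ $F\gets\emptyset$
\While{at least two singletons lie outside $F$}
  \State find $\alpha$ and $\pi$ by Lemma~\ref{lem:newton}
  \State $c(A)\gets b_\alpha(A)$ for all $A\in\supp\pi\setminus F$
  \State $F\gets F\cup\supp\pi$
\EndWhile
\State \Return the vector $x$ with $x(N)=W$ and $x_i=c(\{i\})$ for all
       $\{i\}\in F$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\step{Trivial cases and scaling.}
If no edge is positive, the nucleon is $I=\{0\}$. Suppose that $e$ is the
only positive edge. The coalitions of positive value are then the supersets
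of $e$, and each has value $W$. All ratios are at most one, and they all
equal one exactly when $x(e)=W$. So the nucleon is $\{x\in I:x(e)=W\}$, and
splitting $W$ equally between the ends of $e$ gives a member.

In the remaining case, multiply the weights by the product of their
denominators. This multiplies the nucleon by the same factor, which we
divide out at the end. Now run Algorithm~\ref{alg:nucleon}.

\step{Correctness.}
We check that $(F,c)$ is always a record. This is clear for $F=\emptyset$.
In a round, Lemmas~\ref{lem:newton}(a) and~\ref{lem:assignment}(a) show that
some imputation covers $b_\alpha$. By Lemma~\ref{lem:compare}, so does every
nucleon allocation $x$. Since $b_\alpha[\pi]=W$,
Lemma~\ref{lem:assignment}(b) gives $x(A)=b_\alpha(A)$ for all
$A\in\supp\pi$. The update therefore yields a record.

On termination, every nucleon allocation agrees with the output in $n-1$
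coordinates and in its total. As the nucleon is nonempty, it consists of the
output alone. In particular, the output is also a compact description.

\step{Running time.}
Each round enlarges $F$ by Lemma~\ref{lem:newton}(b), so there are at most
$|\cA|\leq n^2$ rounds. If $q$ is a common denominator of the recorded
values before a round, then by \eqref{eq:bound} and
Lemma~\ref{lem:newton}(c), $qs$ is one after it, for some $s\leq\Omega$.
Starting from $q=1$, we thus have $q\leq\Omega^{n^2}$ throughout. By
Lemma~\ref{lem:newton}, the algorithm makes $O(n^6\log\Omega)$ matching
computations on numbers of encoding length $O(n^2\log\Omega)$. Since
$\log\Omega$ is polynomial in the input length, so is the running time.
\end{proof}

\begin{example}[A path and a triangle]
We run the algorithm on two games from~\cite{AC26}. The path
$1$--$2$--$3$--$4$ with weights $5,4,2$ has $W=7$ and takes three rounds:
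\[
\begin{array}{llll}
 \pi & b_\alpha[\pi]=W & \alpha & \text{recorded}\\ \hline
 (12)(34)   & 5\alpha+2\alpha=7       & 1   & x_1+x_2=5,\ x_3+x_4=2\\
 (12)(3)(4) & 5+2(5\alpha-5)=7        & 6/5 & x_3=1,\ x_4=1\\
 (1)(23)(4) & (2\alpha-2)+4\alpha+1=7 & 4/3 & x_1=2/3,\ x_2+x_3=16/3
\end{array}
\]
The output is $(2/3,13/3,1,1)$.

In the unit-weight triangle, the first round finds a $3$-cycle at
$\alpha=2/3$ and records the payoff $2/3$ for each pair. This already
determines the allocation, but the algorithm does not need to notice. The
second round finds the identity permutation at $\alpha=1$ and records
$x_i=1/3$ for each player.
\end{example}

\section{A strongly polynomial bound}\label{sec:strong}

Only our bound on the number of Newton steps made the count of matching
computations depend on the weights. A counting argument removes this
dependence.

\begin{theorem}\label{thm:strong}
For matching games with nonnegative rational edge weights, the algorithm of
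Theorem~\ref{thm:main} is strongly polynomial. It makes $O(n^8\log n)$
maximum-weight matching computations on graphs with at most $2n$ vertices.
\end{theorem}

\begin{proof}
Consider one round, and suppose that $h_0,\ldots,h_{2m-1}$ are all positive.
Put $g_k=s_kh_{k+1}$. By \eqref{eq:radzik}, both $s_k$ and $h_k$ decrease
with $k$, and for $k\leq2m-4$,
\[
 g_{k+2}\leq s_{k+2}h_{k+2}\leq\frac{s_{k+1}h_{k+1}}{4}\leq\frac{g_k}{4}.
\]
The $m$ positive numbers $g_0,g_2,\ldots,g_{2m-2}$ therefore have $2^m$
distinct subset sums.

By the construction of the lines, each $s_k$ is an integer combination of
the weights $w(e)$, and each $t_k$ is an integer combination of $W$ and the
values $c(A)$. All coefficients have absolute value at most $2n$. By
\eqref{eq:cross}, each $g_k$ is then an integer combination of the products
$w(e)W$ and $w(e)c(A)$, with coefficients of absolute value at most $8n^2$.
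There are at most $n^4$ such products, and they do not change during the
round. Counting the possible coefficient vectors of a subset sum gives
\[
 2^m\leq(16n^2m+1)^{n^4},
\]
so $m=O(n^4\log n)$. There are at most $n^2$ rounds, and each step uses
$O(n^2)$ matching computations, which gives the stated count.

Each matching computation is strongly polynomial, and the rest of a step
takes a number of arithmetic operations polynomial in $n$. The proof of
Theorem~\ref{thm:main} bounds all encoding lengths polynomially. It does so
through explicit common denominators, so fractions never need to be reduced.
\end{proof}

\section{Conclusions}

For matching games with nonnegative rational weights, the nucleon can be
read off from at most $n^2$ tight permutations, each found in strongly
polynomial time by weighted matching. This gives a short proof of
\cite[Theorem~1]{AC26} and the strongly polynomial algorithm asked for
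there. The argument does not carry over directly to the nucleolus, which
K\"onemann, Pashkovich and Toth~\cite{KPT20} compute with the ellipsoid
method. The obstacle is the second step of Lemma~\ref{lem:compare}: a ratio
guarantee passes from disjoint coalitions to their union, whereas additive
shortfalls accumulate.

\end{document}
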